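# A Short Coupling Proof of the Error Bounds for Corrected Samplers in Discrete Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete flow models generate data by simulating a continuous-time Markov chain on a time grid. Wan et al. (2026) introduced a location-corrected sampler for this task and proved a total variation bound that gives it a lower iteration complexity than the Euler sampler. Their proof uses a Girsanov theorem for history-dependent rates and an auxiliary process with truncated rates. We give a short proof that needs neither. We run the sampler and the exact chain on one Poisson clock and observe that, at the first two rings of each step, the sampler uses the posterior at its current state. The bound then follows by counting rings. We recover the theorem with its stated constant, without its logarithmic factor and without its step-size condition. Our discretization term is in fact at most the square of the original one. Counting one ring instead of two gives the companion theorems for the tau-leaping, Euler and time-corrected samplers.

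## 1. Introduction

Discrete flow models (Campbell et al., 2024; Gat et al., 2024) carry a source distribution to a data distribution on $\mathcal S^{\mathcal D}$ by changing one coordinate at a time. Each change alters the posterior that determines the transition rates, and evaluating that posterior is expensive. Practical samplers therefore reuse an evaluation for some time. Wan et al. (2026) bound the resulting error for four samplers, with no restriction on the data distribution. Their main result (their Theorem 4) concerns the *location-corrected sampler*, which evaluates the posterior a second time after the first jump of each step.

Their argument, the only one we know for this theorem, measures discretization error in KL divergence. That divergence can be infinite, so they insert an auxiliary process whose rates are truncated from below. They develop compensated random measures, an Itô formula and a change of measure for two-stage rates. They then bound two path divergences with Bregman inequalities and tune the truncation level.

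We bound the discretization error directly in total variation. Let $\theta$ bound the expected number of rings of a Poisson clock in one step. The location-corrected sampler can depart from the exact chain for two reasons: its posterior has a slightly old time argument, or the clock rings at least three times. The second event has probability at most $\theta^3/6$. These errors add up over the steps, and the square root in the original theorem follows from $\min\{1,A\}\le\sqrt A$.

**Contribution.**

1. We prove the location-corrected bound, in a stronger form, by one coupling (Theorem 3). The proof is Appendix C.2, supported by the elementary facts in Appendix B.
2. We obtain the bounds for the other three samplers in the same way, with no dependence on $|\mathcal S|$ and no regularity of the posterior (Theorems 1 and 2). This avoids an estimate in the original proofs that can fail (Appendix A).

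The tools are classical, and the direct total variation approach follows Campbell et al. (2022) and Liang et al. (2026); see Section 6. Proofs are collected in the Appendix and use no result of Wan et al. (2026).

## 2. Discrete Flow Models and Poisson Clocks

This section fixes the model and recalls how a Poisson process drives a jump process.

### 2.1 Discrete Flow Models

Let $\mathcal S=\{1,\dots,|\mathcal S|\}$. Let $p_1$ be a data distribution and $p_0=\prod_d p_0^d$ a source distribution on $\mathcal S^{\mathcal D}$. Fix an early stopping parameter $\delta\in(0,1)$ and a non-decreasing $C^1$ schedule $\kappa$ on $[0,1-\delta]$ with $\kappa_0=0$ and $\kappa_{1-\delta}<1$. The mixture path is

$$
p_{t|1}(x|x_1)=\prod_{d=1}^{\mathcal D}\big[(1-\kappa_t)p_0^d(x^d)+\kappa_t\mathbb 1(x^d=x_1^d)\big],
\qquad p_t(x)=\sum_{x_1}p_{t|1}(x|x_1)p_1(x_1).
$$

Write $p^d_{1|t}(\cdot|x)$ for the posterior law of $x_1^d$ given $x$. Where $p_t(x)=0$, fix any version that is measurable in $t$.

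Put $a_t=\dot\kappa_t/(1-\kappa_t)$, and let $x^{d\to v}$ be $x$ with coordinate $d$ replaced by $v$. The *oracle chain* starts from $p_0$ and has rates

$$
Q_t(x,x^{d\to v})=a_t\,p^d_{1|t}(v|x),\qquad v\ne x^d. \tag{1}
$$

Its law at time $t$ is $p_t$ (Campbell et al., 2024; see Lemma 1).

Fix a grid $0=t_0<\dots<t_K=1-\delta$ with step sizes $\tau_k=t_k-t_{k-1}$. With $t$ ranging over $[t_{k-1},t_k]$, define

$$
M_k=\sup_t a_t,\qquad H_k=\sup_t|\dot a_t|,\qquad
L_k^p=\sup_{t,\,d,\,x,\,v\neq x^d}|\dot p^d_{1|t}(v|x)|,\qquad \theta_k=\tau_k\mathcal D M_k .
$$

The first three constants are those of Wan et al. (2026). We use $H_k$ and $L_k^p$ only as Lipschitz constants in $t$.

### 2.2 Poisson Clocks

Consider rates $R_t(z)\ge0$ of jumping to a new state $z$, which may depend on the trajectory before time $t$. Let $r_t=\sum_zR_t(z)$. In the jump process with these rates, a jump at time $u$ is followed by a jump at time $t$ to $z$ with density $R_t(z)\exp(-\int_u^t r_s\,ds)$.

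**Proposition 1** (Thinning; Lewis & Shedler, 1979; Ogata, 1981). *Suppose $r_t\le\Lambda(t)$ for a bounded deterministic function $\Lambda$. Take a Poisson process of intensity $\Lambda$, and call its points rings. At a ring $t$, move to $z$ with probability $R_t(z)/\Lambda(t)$, and otherwise stay. This produces the jump process with rates $R$.*

The *standard clock* has intensity $\mathcal D a_t$, and each of its rings carries an independent uniform label $d\in\{1,\dots,\mathcal D\}$. By Proposition 1, the oracle chain obeys the following rule.

> At a ring $(t,d)$, in state $x$, redraw coordinate $d$ from $p^d_{1|t}(\cdot|x)$.

A redraw that returns $x^d$ is not a jump. The number $N_k$ of rings in $(t_{k-1},t_k]$ is Poisson with mean at most $\theta_k$, so

$$
\mathbb P(N_k\ge j)\le\mathbb E\binom{N_k}{j}\le\frac{\theta_k^j}{j!}. \tag{2}
$$

## 3. Tau-Leaping and Euler Samplers

We start with the two samplers that freeze both the schedule and the posterior. Let $y$ be the state at time $t_{k-1}$. During step $k$, both use a *frozen clock*, with intensity $\mathcal Da_{t_{k-1}}$ and uniform labels. At a ring with label $d$, they draw $v\sim p^d_{1|t_{k-1}}(\cdot|y)$.

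- The *Euler sampler* sets coordinate $d$ to $v$, provided that this coordinate still equals $y^d$.
- *Tau-leaping* adds $v-y^d$ to coordinate $d$. At time $t_k$, it resets every coordinate lying outside $\mathcal S$ to its value in $y$.

By Proposition 1, these are Algorithms 3 and 2, respectively, of Wan et al. (2026).

### 3.1 Non-Asymptotic Error Bound

For any of the four samplers in this paper, let $Q_t^{\rm Alg}(z)$ be its rate of jumping to $z$ given its past. Let $p_t^{\rm Alg}$ be its law when started from $p_0$. Hats denote the same objects for an estimated model, which depends on a training set.

For a fixed training set, the total estimated rate is bounded. This is because the corrected samplers use an estimated posterior, and the other two use only finitely many rate values.

Write $D_F(b\|c)=b\log(b/c)-b+c$. The following is Assumption 1 of Wan et al. (2026), with the $K$ intervals concatenated.

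**Assumption 1** (Estimation error).

$$
\mathbb E\int_0^{1-\delta}\sum_z D_F\big(Q_t^{\rm Alg}(z)\,\big\|\,\hat Q_t^{\rm Alg}(z)\big)\,dt=2(\varepsilon^{\rm Alg}_{\rm Est})^2<\infty .
$$

*The expectation is over the training set and an independent trajectory with rates $Q^{\rm Alg}$. Both rates are evaluated along this trajectory.*

**Theorem 1** (Tau-leaping and Euler sampler). *On every grid, both samplers satisfy*

$$
\mathbb E\big[TV(p_{1-\delta},\hat p^{\rm Alg}_{1-\delta})\big]\le\min\Big\{1,\ \frac12\sum_{k=1}^K\big(\mathcal D\tau_k^2H_k+\theta_k^2\big)\Big\}+\varepsilon^{\rm Alg}_{\rm Est}.
$$

Since $\min\{1,A+B\}\le\sqrt A+\sqrt B$, the first term is at most

$$
\sqrt{\tfrac52\mathcal D|\mathcal S|\textstyle\sum_k\tau_k^2H_k}+\sqrt{3\mathcal D^2|\mathcal S|\textstyle\sum_k\tau_k^2M_k^2}.
$$

This gives Theorem 1 of Wan et al. (2026).

## 4. Time-Corrected Sampler

This sampler freezes the posterior but lets the schedule vary.

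### 4.1 Algorithm

With $y$ the state at time $t_{k-1}$, the sampler jumps from $x$ to $x^{d\to v}\neq x$ at rate

$$
a_t\,\mathbb 1(x^d=y^d)\,p^d_{1|t_{k-1}}(v|y).
$$

In other words, it applies the Euler rule on the standard clock.

### 4.2 Non-Asymptotic Error Bound

**Theorem 2** (Time-corrected sampler). *On every grid,*

$$
\mathbb E\big[TV(p_{1-\delta},\hat p^{\rm TC}_{1-\delta})\big]\le\min\Big\{1,\ \frac12\sum_{k=1}^K\theta_k^2\Big\}+\varepsilon^{\rm TC}_{\rm Est}.
$$

The first term is at most $\sqrt{2\mathcal D^2|\mathcal S|\sum_k\tau_k^2M_k^2}$, which gives Theorem 3 of Wan et al. (2026).

## 5. Location-Corrected Sampler

We now come to the main theorem.

### 5.1 Algorithm

Call the time and state $(u,y)$ of the latest posterior evaluation the *anchor*. Step $k$ begins with $u=t_{k-1}$ and $y$ equal to the current state. At the first jump of the step, the anchor becomes the time of that jump and the state just after it. It then stays fixed until $t_k$. The sampler jumps from $x$ to $x^{d\to v}\ne x$ at rate

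$$
a_t\,\mathbb 1(x^d=y^d)\,p^d_{1|u}(v|y). \tag{3}
$$

This is the rate $Q^{\rm LC}_{1,t}$ of Wan et al. (2026) before the first jump, and their rate $Q^{\rm LC}_{2,t}$ after it. On the standard clock it becomes the following rule.

> At a ring $(t,d)$, in state $x$ with anchor $(u,y)$, redraw coordinate $d$ from $p^d_{1|u}(\cdot|y)$ if $x^d=y^d$. Otherwise stay.

### 5.2 Non-Asymptotic Error Bound

**Theorem 3** (Location-corrected sampler). *On every grid,*

$$
\mathbb E\big[TV(p_{1-\delta},\hat p^{\rm LC}_{1-\delta})\big]\le\min\Big\{1,\ \sum_{k=1}^K\Big(|\mathcal S|L_k^p\tau_k\theta_k+\frac{\theta_k^3}{6}\Big)\Big\}+\varepsilon^{\rm LC}_{\rm Est}. \tag{4}
$$

*In particular, with terms having $M_k=0$ read as zero,*

$$
\mathbb E\big[TV(p_{1-\delta},\hat p^{\rm LC}_{1-\delta})\big]\le\sqrt{2\mathcal D^3|\mathcal S|\sum_{k=1}^K\tau_k^3M_k^3\Big\{\frac{L_k^p}{\tau_k\mathcal D^2M_k^2}\vee1\Big\}}+\varepsilon^{\rm LC}_{\rm Est}. \tag{5}
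$$

Theorem 4 of Wan et al. (2026) asserts (5) up to a logarithmic factor, under the condition $\max_k\theta_k\le\log2$.

**Remark 1** (Dependence on the posterior). For a time-independent posterior, as with a masked source, the sum in (4) is $\sum_k\theta_k^3/6$ and does not involve $|\mathcal S|$. When $L_k^p$ is large, one can use $\sum_k\theta_k^2/2$ instead. Indeed, the proof of Theorem 2 uses only the sampler's action at the first ring of a step, and the two corrected samplers act identically there.

### 5.3 Iteration Complexity

Take $\kappa_t=t$ and the grid $t_k=1-\delta^{k/K}$ of Wan et al. (2026). Put $\ell=\log(1/\delta)$ and $\rho=\max_kL_k^p/M_k$, and suppose $K\ge\ell$. Then $H_k=M_k^2$ and $\tau_kM_k=e^{\ell/K}-1\le2\ell/K$.

The discretization terms in Theorems 1 and 2 are therefore at most $4\mathcal D^2\ell^2/K$. The one in (4) is at most

$$
\frac{4\mathcal D|\mathcal S|\rho\ell^2}{K}+\frac{4\mathcal D^3\ell^3}{3K^2}.
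$$

*Table 1. Order of the number of steps sufficient for discretization error $\varepsilon$. The middle column omits a logarithmic factor.*

| Sampler | Wan et al. (2026) | This paper |
|---|---|---|
| Tau-leaping, Euler, time-corrected | $\dfrac{\mathcal D^2\lvert\mathcal S\rvert\ell^2}{\varepsilon^2}$ | $\dfrac{\mathcal D^2\ell^2}{\varepsilon}$ |
| Location-corrected | $\dfrac{\mathcal D\lvert\mathcal S\rvert\rho\ell^2}{\varepsilon^2}\vee\dfrac{(\mathcal D\ell)^{3/2}\lvert\mathcal S\rvert^{1/2}}{\varepsilon}$ | $\dfrac{\mathcal D\lvert\mathcal S\rvert\rho\ell^2}{\varepsilon}\vee\dfrac{(\mathcal D\ell)^{3/2}}{\varepsilon^{1/2}}$ |

## 6. Related Work

**Discrete flow models and their samplers.** The mixture path and its conditional process are due to Campbell et al. (2024) and Gat et al. (2024). The corrected samplers, the bounds that we reprove, and the split into discretization and estimation error are due to Wan et al. (2026). Their proof also uses a Poisson bound on multiple jumps, inside a KL estimate. We do not revisit their one-step lower bound or their appendix variant for lower-bounded posteriors.

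**Direct analyses in total variation.** Campbell et al. (2022, Theorem 1) bound the error of tau-leaping by summing one-step errors, under additional assumptions on the model. We follow that scheme. Hayakawa et al. (2025) prove first-order convergence for samplers that update coordinates independently. For masked diffusion, Liang et al. (2026) obtain a vocabulary-free Euler bound from the probability that two tokens are unmasked in the same step. They also prove a bound with better dependence on the dimension. Our proof of Theorems 1 and 2 is a version of their collision argument for a general source. Kan et al. (2026) use adjoint equations to obtain vocabulary-free bounds in terms of the score error. What we add to this line of work is the two-ring coupling for the location-corrected sampler.

**Poisson constructions.** Shared Poisson processes are a standard way to compare an exact chain with its approximation; see Anderson et al. (2011). Lemma 3 also follows from the classical likelihood formula for point processes (Brémaud, 1981). We derive it from the discrete chain rule, so that no change of measure is needed.

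## 7. Conclusion and Future Work

The error of each sampler is governed by how many rings per step it handles correctly. The time-corrected sampler handles one, which gives a local error of order $\theta_k^2$. The location-corrected sampler handles two, apart from the time variation of the posterior, which gives order $\theta_k^3$. Our bounds hold on every grid but are informative only when rings are rare within a step. The few-step regime calls for an argument that tolerates many rings.

## References

Anderson, D. F., Ganguly, A., and Kurtz, T. G. Error analysis of tau-leap simulation methods. *Annals of Applied Probability*, 21, 2011.

Brémaud, P. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

Campbell, A., Benton, J., De Bortoli, V., Rainforth, T., Deligiannidis, G., and Doucet, A. A continuous time framework for discrete denoising models. *NeurIPS*, 2022.

Campbell, A., Yim, J., Barzilay, R., Rainforth, T., and Jaakkola, T. Generative flows on discrete state-spaces: Enabling multimodal flows with applications to protein co-design. *ICML*, 2024.

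Gat, I., Remez, T., Shaul, N., Kreuk, F., Chen, R. T. Q., Synnaeve, G., Adi, Y., and Lipman, Y. Discrete flow matching. *NeurIPS*, 2024.

Hayakawa, S., Takida, Y., Imaizumi, M., Wakaki, H., and Mitsufuji, Y. Distillation of discrete diffusion through dimensional correlations. *ICML*, 2025.

Kan, K., Li, X., Zhang, B. J., Sahai, T., Osher, S., and Katsoulakis, M. A. Vocabulary-size-independent convergence of discrete diffusion models: Adjoint equations induce the right space. arXiv:2605.17232, 2026.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

Lewis, P. A. W. and Shedler, G. S. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, 26, 1979.

Liang, Y., Tan, Z., Shroff, N., and Liang, Y. Sharp convergence rates for masked diffusion models. arXiv:2602.22505, 2026.

Ogata, Y. On Lewis' simulation method for point processes. *IEEE Transactions on Information Theory*, 27, 1981.

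Wan, Z., Ouyang, Y., Xie, L., Zha, H., Fang, F., and Cheng, G. Corrected samplers for discrete flow models. arXiv:2601.22519, 2026.

# Appendix

Appendix A explains why we do not bound the time derivative of the posterior in Theorems 1 and 2. Appendix B proves the standard facts we use, and Appendix C contains the couplings.

## A. Discussion

In proving their Theorems 1 and 3, Wan et al. (2026) apply the backward equation of the oracle chain to $p_{1|t}$. This would give $L_k^p\le\mathcal DM_k$. However, the Bayes posterior need not be the transition kernel of the oracle chain, and the inequality can fail.

For example, take $\mathcal D=1$, $|\mathcal S|=8$, $\kappa_t=t$, a uniform source, and $p_1$ uniform on $\{1,2\}$. Then $p_{1|t}(2|1)=(1-t)/(2+6t)$, whose derivative at $t=0$ is $-2$. Hence $L_1^p\ge2$, whereas $\mathcal DM_1=1/(1-t_1)<2$ for $t_1<1/2$.

Appendix C.1 shows that both theorems nevertheless hold. Their Theorem 4 keeps $L_k^p$ in its statement and is unaffected.

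## B. Auxiliary Lemmas

*Proof of Proposition 1.* Condition on the trajectory up to its latest jump, and continue it with no further jumps. The rates are then deterministic functions of time. By independent marking, the rings that would trigger a jump to $z$ form independent Poisson processes with intensities $R_t(z)$. The earliest of their points has the density given in Section 2.2. ∎

**Lemma 1** (Conditional process). *Let $\xi\sim p_1$, $Z_0\sim p_0$ and the standard clock be independent. At each ring $(t,d)$, set coordinate $d$ of $Z$ to $\xi^d$. Then $Z_t$ has law $p_t$, and $\xi^d$ has conditional law $p^d_{1|t}(\cdot|Z_t)$ given $Z_t$. The oracle chain also has law $p_t$ at time $t$.*

*Proof.* The labels ring independently, and each is silent up to time $t$ with probability $\exp(-\int_0^ta_s\,ds)=1-\kappa_t$. So $Z_t\sim p_{t|1}(\cdot|\xi)$ given $\xi$, which proves the claims about $Z_t$ and $\xi^d$.

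Given $\xi$, the process $Z$ is a Markov chain. For any function $f$,

$$
\frac{d}{dt}\mathbb Ef(Z_t)=a_t\sum_d\mathbb E\big[f(Z_t^{d\to\xi^d})-f(Z_t)\big]=\mathbb E\sum_{z\ne Z_t}Q_t(Z_t,z)\big[f(z)-f(Z_t)\big],
$$

where the last equality comes from conditioning on $Z_t$. Thus $p_t$ solves the forward equation of the oracle chain. This linear equation has a unique solution starting from $p_0$. ∎

Each sampler discards its memory at grid points, so its $k$-th step is a Markov kernel $P_k$. Define its *local error* by

$$
e_k=TV(p_{t_k},\,p_{t_{k-1}}P_k).
$$

**Lemma 2** (Accumulation of local errors). $TV(p_{1-\delta},p^{\rm Alg}_{1-\delta})\le\sum_{k=1}^Ke_k$.

*Proof.* A Markov kernel does not increase total variation. By the triangle inequality,

$$
TV(p_{t_k},p^{\rm Alg}_{t_k})\le e_k+TV(p_{t_{k-1}},p^{\rm Alg}_{t_{k-1}}).
$$

Sum over $k$. ∎

**Lemma 3** (Estimation error). $\mathbb E[TV(p^{\rm Alg}_{1-\delta},\hat p^{\rm Alg}_{1-\delta})]\le\varepsilon^{\rm Alg}_{\rm Est}$.

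*Proof.* Fix the training set. Write $R,\hat R$ for the two rates, and let $B$ bound their totals $r,\hat r$. Realize both processes by Proposition 1 with a constant intensity $\Lambda>B$. Their laws do not depend on $\Lambda$.

Let $g_t$ be the KL divergence between their moves at a ring $t$, given the same past. Then

$$
\Lambda g_t=\sum_zD_F\big(R_t(z)\|\hat R_t(z)\big)+D_F(\Lambda-r_t\|\Lambda-\hat r_t).
$$

The inequality $\log s\le s-1$ gives $D_F(b\|c)\le(b-c)^2/c$, so the last term is at most $B^2/(\Lambda-B)$.

Given the ring times, the output is a function of the initial state and finitely many discrete moves. Data processing and the chain rule give

$$
D_{KL}(p^{\rm Alg}_{1-\delta}\|\hat p^{\rm Alg}_{1-\delta})\le\mathbb E\sum_{\text{rings }t}g_t=\mathbb E\int_0^{1-\delta}\Lambda g_t\,dt ,
$$

with expectations under $R$. The equality is the Mecke formula (Last & Penrose, 2017, Theorem 4.1), which applies to any nonnegative $g_t$ determined by the history strictly before $t$.

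Let $\Lambda\to\infty$ and average over the training set. By Assumption 1, $\mathbb E[D_{KL}]\le2(\varepsilon^{\rm Alg}_{\rm Est})^2$. Pinsker's inequality $TV\le\sqrt{D_{KL}/2}$ and Jensen's inequality finish the proof. ∎

By Lemmas 2 and 3 and the triangle inequality, every sampler satisfies

$$
\mathbb E\big[TV(p_{1-\delta},\hat p^{\rm Alg}_{1-\delta})\big]\le\min\Big\{1,\sum_{k=1}^Ke_k\Big\}+\varepsilon^{\rm Alg}_{\rm Est}. \tag{6}
$$

## C. Proof of Convergence Results

It remains to bound $e_k$ by the probability that a coupling fails. The two subsections are independent of each other.

### C.1 Proof of Theorems 1 and 2

**Step 1. Coupling the first ring.** Take $(\xi,Z)$ from Lemma 1. Start the time-corrected sampler at $y=Z_{t_{k-1}}\sim p_{t_{k-1}}$, on the same clock as $Z$. The rings of step $k$ are independent of $(\xi,y)$. Given these rings and $y$, each $\xi^d$ therefore has law $p^d_{1|t_{k-1}}(\cdot|y)$.

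At the first ring $(t,d)$, the sampler may thus use $\xi^d$ as its draw. At later rings it draws afresh. If $N_k\le1$, it ends the step at $Z_{t_k}$, which has law $p_{t_k}$. Hence

$$
e_k\le\mathbb P(N_k\ge2)\le\theta_k^2/2
$$

by (2), and (6) proves Theorem 2.

**Step 2. Freezing the clock.** On step $k$, take one labelled Poisson process of unit intensity in the upper half-plane. Its points below the graph of $\mathcal Da_t$ give the standard clock, and those below the level $\mathcal Da_{t_{k-1}}$ give the frozen clock. The clocks differ only if a point lies between the two graphs. This has probability at most

$$
\mathcal D\int_{t_{k-1}}^{t_k}|a_t-a_{t_{k-1}}|\,dt\le\tfrac12\mathcal D\tau_k^2H_k .
$$

Start the Euler sampler or tau-leaping at $y$, again with $\xi^d$ as the first draw. If the clocks agree and $N_k\le1$, the sampler ends at $Z_{t_k}$. So $e_k\le\frac12(\mathcal D\tau_k^2H_k+\theta_k^2)$, and (6) proves Theorem 1. ∎

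### C.2 Proof of Theorem 3

**Step 1. Coupling the first two rings.** Start the oracle chain and the sampler at time $t_{k-1}$ from a common state with law $p_{t_{k-1}}$. Run them on the same standard clock, and condition on that clock.

Let $(t,d)$ be the first or second ring of the step, and suppose both processes are in state $x$ just before it. So far the sampler has jumped at most once in this step. Its anchor is $(t_{k-1},x)$ if it has not jumped, and $(T,x)$ if it jumped at time $T$. In both cases it redraws coordinate $d$ from $p^d_{1|u}(\cdot|x)$ for some $u\in[t_{k-1},t]$.

The oracle chain redraws the same coordinate from $p^d_{1|t}(\cdot|x)$. Any subset of $\mathcal S$ or its complement omits $x^d$, so

$$
TV\big(p^d_{1|u}(\cdot|x),\,p^d_{1|t}(\cdot|x)\big)\le\sum_{v\ne x^d}\big|p^d_{1|u}(v|x)-p^d_{1|t}(v|x)\big|\le|\mathcal S|L_k^p\tau_k .
$$

Couple the two draws maximally, so that they differ with probability at most $|\mathcal S|L_k^p\tau_k$. After a disagreement, or after the second ring, let the processes draw independently.

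**Step 2. Counting rings.** At time $t_k$, the oracle chain has law $p_{t_k}$ and the sampler has law $p_{t_{k-1}}P_k$. They can differ only if one of the at most $N_k$ coupled draws fails, or if $N_k\ge3$. By (2),

$$
e_k\le|\mathcal S|L_k^p\tau_k\,\mathbb E[N_k]+\mathbb P(N_k\ge3)\le|\mathcal S|L_k^p\tau_k\theta_k+\frac{\theta_k^3}{6}.
$$

**Step 3. Deriving the final bound.** Substituting this into (6) gives (4). Since $\theta_k=\tau_k\mathcal DM_k$,

$$
|\mathcal S|L_k^p\tau_k\theta_k+\frac{\theta_k^3}{6}
=\theta_k^3\Big(\frac{|\mathcal S|L_k^p}{\tau_k\mathcal D^2M_k^2}+\frac16\Big)
\le2\mathcal D^3|\mathcal S|\tau_k^3M_k^3\Big\{\frac{L_k^p}{\tau_k\mathcal D^2M_k^2}\vee1\Big\}.
$$

Summing over $k$ and using $\min\{1,A\}\le\sqrt A$ gives (5). ∎
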